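# A short proof of the asymptotic optimality of oracle global denoising

Claude

*Autonomous unpublished manuscript*

**Abstract** Houdard, Almansa and Delon proved that the mean-squared error of oracle diagonal estimation tends to zero as the number $N$ of pixels grows. They assume that the image has energy of order $N$ and that its coefficients in a noise-independent orthonormal basis satisfy $|b_j^N|\le CN^\gamma j^{-\alpha}$, with $\frac12\le\gamma<1$ and $\alpha>\gamma$. We prove this theorem by a single comparison with a projection. The proof has no auxiliary lemma, no estimate of a series and no case distinction, and it needs only the coefficient bound with $\alpha>\gamma>0$. Separately, for $\alpha>\gamma\ge\frac12$, a classical integral comparison improves their rate to $\mathcal O(N^{-(1-\gamma/\alpha)})$. An example shows that this exponent is optimal in the worst case over images and bases satisfying the hypotheses.

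**Keywords** Global denoising · Diagonal estimation · Oracle risk · Projection estimator

## 1 Introduction

Suppose that an image $\mathbf u\in\mathbf R^N$ is known only through a noisy copy

$$\widetilde{\mathbf u}=\mathbf u+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_N),\tag{1}$$

where $\sigma>0$ is fixed. An estimator $\widehat{\mathbf u}$ is judged by its error per pixel,

$$\mathrm{MSE}(\widehat{\mathbf u}\,|\,\mathbf u)=\frac1N\,\mathbb E\|\widehat{\mathbf u}-\mathbf u\|_2^2.\tag{2}$$

Patch-based filters such as non-local means [1] rely on the repetitions present in an image, so one may hope that they improve as the image grows. Levin *et al.* [6] found limits to this improvement. Talebi and Milanfar [8] proposed *global denoising*, which expands the whole image in the eigenbasis of a filter and rescales each coefficient. They argued in [9] that the error tends to zero when an oracle chooses the scaling factors.

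Houdard, Almansa and Delon [4] showed that the coefficient bound $C/j^\alpha$ behind that argument is incompatible with an energy of order $N$. They replaced it with $CN^\gamma/j^\alpha$. Their main result [4, Theorem 2] states that, for such images, the oracle error tends to zero when $\frac12\le\gamma<1$ and $\alpha>\gamma$.

We know of two routes to this theorem. The proof in [4] computes the oracle risk, bounds it by an $\ell^1$ norm, and studies $\sum_{j\le N}j^{-\alpha}$ in three regimes. Alternatively, one can adapt a standard calculation of nonlinear approximation, which keeps the coefficients above the noise level and sums the squares of the others (see Mallat [7] and Kadkhodaie *et al.* [5, Section 3.1]). Both routes estimate a series. This suggests two questions:

1. Does the theorem require such an estimate?
2. What is the best rate that its hypotheses guarantee?

The answer to the first question is no, and this is the main point of the note. Choose $t$ with $\gamma/\alpha<t<1$ and keep only the first $N^t$ coefficients. The retained coefficients form a vanishing fraction of the total, and the discarded ones tend to zero uniformly. Since (2) is an average, it tends to zero. The answer to the second question, in the parameter range of [4], is $N^{-(1-\gamma/\alpha)}$.

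The ingredients are classical. Truncated series estimators under coordinatewise bounds were studied by Donoho, Liu and MacGibbon [3], and the choice between keeping and discarding each coefficient underlies the oracle of Donoho and Johnstone [2]. Splitting an average into a few bounded terms and many small ones is the usual argument for Cesàro means. Our contribution is the observation that a cut made well below the noise level reduces the theorem of [4] to this splitting.

Section 2 fixes the notation. Section 3 gives the proof and then treats rates. Section 4 compares the proof with the earlier ones.

## 2 Diagonal estimation

### 2.1 Oracle risk

Let $V=(V_1,\dots,V_N)$ be an orthonormal basis of $\mathbf R^N$, and set $b_j=\langle\mathbf u,V_j\rangle$. As in the asymptotic study of [4], the basis may depend on $\mathbf u$ but not on the noise. In global denoising it diagonalizes a symmetrized filter, although its origin plays no role here.

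Each deterministic $\lambda\in\mathbf R^N$ defines a diagonal estimator

$$\widehat{\mathbf u}_\lambda=\sum_{j=1}^N\lambda_j\langle\widetilde{\mathbf u},V_j\rangle V_j .$$

The oracle knows $\mathbf u$ and selects the best weights. Its risk is

$$\mathrm{MSE}^\star=\min_{\lambda\in\mathbf R^N}\mathrm{MSE}(\widehat{\mathbf u}_\lambda\,|\,\mathbf u).\tag{3}$$

The minimizing weights are $b_j^2/(\sigma^2+b_j^2)$ (see Appendix A), but the main proof uses only the definition (3).

### 2.2 Thresholding

Let $\mathrm{MSE}^{th}$ be the error obtained by hard or soft thresholding of the coefficients $\langle\widetilde{\mathbf u},V_j\rangle$ at level $\sigma\sqrt{2\ln N}$. By the oracle inequality of Donoho and Johnstone [2, 7], there is an absolute constant $A$ such that, for every $\mathbf u$ and every $N\ge4$,

$$\mathrm{MSE}^{th}\le\frac{A\ln N}{N}\Big(\sigma^2+\sum_{j=1}^N\min(\sigma^2,b_j^2)\Big).\tag{4}$$

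This is the only result that we use without proof, and it enters only in Corollary 1.

## 3 Asymptotic analysis

### 3.1 Models

Let $\mathbf u^N\in\mathbf R^N$ be the restriction of an infinite image to its first $N$ pixels. Let $V^N$ be an orthonormal basis of $\mathbf R^N$ that does not depend on the noise. We write $b_j^N$, $\mathrm{MSE}^\star_N$ and $\mathrm{MSE}^{th}_N$ for the corresponding quantities. The following two hypotheses are those of [4].

**Hypothesis 1 (Energy)** *There are $m,M>0$ such that $m\sqrt N\le\|\mathbf u^N\|_2\le M\sqrt N$ for all $N$.*

**Hypothesis 2 (Decay)** *There are $C,\alpha,\gamma>0$ such that*

$$|b_j^N|\le C\,\frac{N^\gamma}{j^\alpha}\qquad\text{for all } N\ge1 \text{ and } 1\le j\le N.\tag{5}$$

### 3.2 Convergence

The next statement contains [4, Theorem 2], which assumes in addition Hypothesis 1 and $\frac12\le\gamma<1$.

**Theorem 1 (Asymptotic optimality)** *If Hypothesis 2 holds with $\alpha>\gamma$, then $\mathrm{MSE}^\star_N\to0$ as $N\to\infty$.*

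*Proof* Fix $t$ with $\gamma/\alpha<t<1$. Take $\lambda_j=1$ for $j\le N^t$ and $\lambda_j=0$ otherwise, and consider the error $\widehat{\mathbf u}_\lambda-\mathbf u^N$ in the basis $V^N$.

At most $N^t$ coordinates are kept, and each has error $\langle\epsilon,V_j^N\rangle$, of mean square $\sigma^2$. At most $N$ coordinates are discarded, and by (5) each has error $|b_j^N|\le CN^{\gamma-\alpha t}$. The basis is orthonormal and the oracle does at least as well as $\lambda$, so

$$\mathrm{MSE}^\star_N\le\sigma^2N^{t-1}+C^2N^{2(\gamma-\alpha t)}.\tag{6}$$

Both exponents are negative. $\square$

### 3.3 Decay rates

The proof of the theorem is complete. We now recover the two rate corollaries of [4] in a stronger form. Inequality (6) already gives a polynomial rate, but not the best one. For the best rate we use the classical cut at the noise level [5, 7].

**Proposition 1 (Oracle rate)** *If Hypothesis 2 holds with $\alpha>\max(\gamma,\frac12)$, then, for every $N$,*

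$$\mathrm{MSE}^\star_N\le\frac1N\sum_{j=1}^N\min\big(\sigma^2,(b_j^N)^2\big)\le\frac{2\alpha\sigma^2}{2\alpha-1}\Big(\frac C\sigma\Big)^{1/\alpha}N^{-\rho},\qquad\rho=1-\frac\gamma\alpha.\tag{7}$$

*Proof* Keeping coordinate $j$ costs $\sigma^2$ in mean square, and discarding it costs $(b_j^N)^2$. Choosing the cheaper option for each $j$ gives the first inequality.

Set $k=(CN^\gamma/\sigma)^{1/\alpha}$, so that (5) reads $|b_j^N|\le\sigma(k/j)^\alpha$. The function $x\mapsto\min(1,(k/x)^{2\alpha})$ is nonincreasing on $(0,\infty)$, hence

$$\sum_{j=1}^N\min\big(\sigma^2,(b_j^N)^2\big)\le\sigma^2\int_0^\infty\min\big(1,(k/x)^{2\alpha}\big)\,dx=\sigma^2\Big(k+\frac{k}{2\alpha-1}\Big).$$

Dividing by $N$ gives the second inequality. $\square$

**Corollary 1 (Thresholding rate)** *Under the assumptions of Proposition 1, $\mathrm{MSE}^{th}_N=\mathcal O(N^{-\rho}\ln N)$.*

*Proof* Insert (7) in (4) and use $N^{-1}\le N^{-\rho}$. $\square$

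These assumptions cover the whole range $\frac12\le\gamma<1$, $\alpha>\gamma$ of [4]. In that range the oracle bounds compare as follows.

| Range | [4, Corollary 1] | Proposition 1 |
|---|---|---|
| $\gamma<\alpha<1$ | $N^{-(\alpha-\gamma)}$ | $N^{-(\alpha-\gamma)/\alpha}$ |
| $\alpha=1$ | $N^{-(1-\gamma)}\ln N$ | $N^{-(1-\gamma)}$ |
| $\alpha>1$ | $N^{-(1-\gamma)}$ | $N^{-(1-\gamma/\alpha)}$ |

In each row the last entry is of strictly smaller order. Multiplying both columns by $\ln N$ gives the comparison between [4, Corollary 2] and Corollary 1.

### 3.4 Special cases

#### 3.4.1 An extremal example

For $\gamma\ge\frac12$, neither the condition $\alpha>\gamma$ nor the exponent $\rho$ can be improved, even under Hypothesis 1.

**Proposition 2** *Let $\alpha>0$ and $\gamma\ge\frac12$. There are an infinite image and orthonormal bases satisfying Hypothesis 1, and Hypothesis 2 with parameters $(1,\alpha,\gamma)$, such that for every $N$*

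$$\mathrm{MSE}^\star_N\ge\frac{\sigma^2}{2(1+\sigma^2)}\,N^{-\max(0,\,1-\gamma/\alpha)}.$$

The construction is in Appendix A. This is a worst-case statement, and a particular image in a particular basis may converge faster.

#### 3.4.2 Bases with a known order

Suppose that the basis is supplied in an order for which (5) holds, and that some $t\in(\gamma/\alpha,1)$ is known. The weights in the proof of Theorem 1 then require no further knowledge of the image, and they achieve the bound (6).

If (5) holds only after sorting the clean coefficients, as in the experiments of [4], then the order is itself oracle information. Theorem 1 and Corollary 1 still apply, because $\mathrm{MSE}^\star$ and $\mathrm{MSE}^{th}$ do not change when the basis is permuted.

## 4 Discussion

The following table lists what each route needs in order to pass from the definition (3) to convergence.

| Step | Proof in [4] | Classical cut [5, 7] | Section 3.2 |
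|---|---|---|---|
| Solve for the optimal weights | yes | no | no |
| Bound the risk by an $\ell^1$ norm | yes | no | no |
| Estimate a series | $\sum j^{-\alpha}$ | tail of $\sum j^{-2\alpha}$ | none |
| Critical values of $\alpha$ other than $\gamma$ | cases $\alpha<1$, $\alpha=1$, $\alpha>1$ | tail summable only for $\alpha>\frac12$ | none |

The table omits [4, Lemma 1], a second three-case analysis. That lemma identifies the parameters compatible with Hypothesis 1 and is not logically needed for convergence.

The saving comes from the position of the cut. The classical cut lies at an index of order $N^{\gamma/\alpha}$. The first discarded coefficients may then be of order $\sigma$, so their further decay has to be exploited by summation. Moving the cut to $N^t$ still retains only $o(N)$ coordinates, but it makes every discarded coefficient small. The mean of their squares can then be bounded by the largest one.

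This simplification loses something in the rate. Balancing the two terms of (6) at $t=(1+2\gamma)/(1+2\alpha)$ gives the exponent $(\alpha-\gamma)/(\alpha+\frac12)$, whereas $\rho=(\alpha-\gamma)/\alpha$. This is why Proposition 1 uses an integral, while Theorem 1 needs none.

## 5 Conclusion

Under the decay bound (5) with $\alpha>\gamma$, the oracle error vanishes because all but $o(N)$ coefficients are uniformly $o(1)$. Comparing the oracle with one projection turns this remark into a complete proof of the theorem of Houdard, Almansa and Delon. For $\alpha>\gamma\ge\frac12$, the worst-case exponent is $1-\gamma/\alpha$.

As in [4], the basis must not depend on the noise. The problem raised there, of treating a basis computed from the noisy image, is not addressed by this argument.

## A Proof of Proposition 2

We first recall the standard expression for the oracle risk. The $j$-th coordinate of $\widehat{\mathbf u}_\lambda-\mathbf u$ has mean square $(1-\lambda_j)^2b_j^2+\sigma^2\lambda_j^2$. This quadratic is smallest at $\lambda_j=b_j^2/(\sigma^2+b_j^2)$, which gives

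$$\mathrm{MSE}^\star=\frac1N\sum_{j=1}^N\frac{\sigma^2b_j^2}{\sigma^2+b_j^2}.\tag{8}$$

Take the constant image equal to $1$. Then $\|\mathbf u^N\|_2=\sqrt N$, so Hypothesis 1 holds. Let $K=\lfloor N^{\min(1,\gamma/\alpha)}\rfloor$, so that $1\le K\le N$, and define $\mathbf b^N\in\mathbf R^N$ by

$$b_1^N=\sqrt{N-K+1},\qquad b_j^N=1\quad(2\le j\le K),\qquad b_j^N=0\quad(j>K).$$

Since $\|\mathbf b^N\|_2=\|\mathbf u^N\|_2$, some orthogonal matrix $V^N$ satisfies $(V^N)^T\mathbf u^N=\mathbf b^N$. We take its columns as the basis.

The bound (5) holds with $C=1$. Indeed, $b_1^N\le\sqrt N\le N^\gamma$, and $j^\alpha\le K^\alpha\le N^\gamma$ for $2\le j\le K$.

Finally, $K$ coefficients are at least $1$, so (8) gives

$$\mathrm{MSE}^\star_N\ge\frac{\sigma^2}{1+\sigma^2}\,\frac KN\ge\frac{\sigma^2}{2(1+\sigma^2)}\,N^{\min(1,\gamma/\alpha)-1},$$

where we used $\lfloor x\rfloor\ge x/2$ for $x\ge1$. $\square$
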